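# Adversarial Robustness in the Quantum Model with Optimal Distance and Sample Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that is accurate on natural data can fail badly when an adversary chooses its inputs. Barooti, Głuch and Urbanke proposed a quantum model in which the adversary must prove that the test examples follow nearly the right distribution. Given a generative model at Hellinger distance $\eta$ from the truth, their classical verifier certifies distance $O(\eta^{1/4})$. It spends $K\cdot\mathrm{poly}(n,T)\,\eta^{-4}\log(1/\delta)$ quantum samples on $K$ examples, and it is proved sound only for i.i.d. provers that never fail a check.

We certify distance $(1+\epsilon)\eta$ against arbitrary efficient provers, using $K+O(\log(1/\delta)/(\epsilon\eta)^2)$ quantum samples. For polynomially large $K$, exactly $K$ samples suffice, so no example is lost to testing. The verifier is classical and relies on the Learning With Errors (LWE) assumption, yet the guarantee on its output is statistical. We also prove matching lower bounds.

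## 1 Introduction

Learned classifiers are easily misled by inputs chosen for that purpose [SZS+14]. Most defenses protect against a fixed set of perturbations and promise nothing outside it. Goldwasser et al. [GKKM20] allow arbitrary test examples, at the price of letting the learner abstain.

Barooti, Głuch and Urbanke [BGU21] take another route. Nature gives the adversary quantum samples $\sum_x\sqrt{\mathcal D(x)}|x\rangle$ on $n$ qubits. The learner knows a $T$-gate generative model within Hellinger distance $\eta$ of $\mathcal D$, and an interactive protocol certifies the distribution of the examples it receives.

Their bound is $O(\eta)$ when the verifier is fully quantum and the prover sends the same pure state in every round. In all other cases it is $O(\eta^{1/4})$. Their constant-memory and classical verifiers are analyzed for i.i.d. provers only, and they use up polynomially many quantum samples per example. The conference version [BGU23] presents the work as a separation from a lower bound of [GKKM20]. Our quantitative comparisons are with [BGU21].

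We determine the right distance and the right number of quantum samples for all three types of verifier, with no assumption on the prover's strategy.

One related line of work is adversarial state verification [ZH19, LZH23], which tests many copies in order to certify one remaining copy. It yields distance $O(\eta)$ for one example and a quantum verifier. Bouman and Fehr [BF10] show that the untested part of a sampled quantum population lies near a Hamming ball. We use this picture too, but we keep the whole population and bound the joint distribution of its measurement outcomes.

A second line is classical verification of quantum sampling. The protocols of [CLLW22, CCL+26] give computational closeness to the output of a fixed circuit. The sampling games of [KMSW26] certify total variation distance, again for a fixed circuit and using many history states. Kalai, Khurana and Raizes verify a QMA witness from a single copy [KKR26a], and they obtain general two-party computation on a prover's quantum input [KKR26b]. The output guarantee in [KKR26b] is computational indistinguishability. By itself this does not bound Hellinger distance, since a pseudorandom distribution can be at distance nearly 1 from uniform. We need a single copy of an unknown input together with a statistical conclusion.

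Our delegation step borrows the two-basis Hamiltonian of Ma and Natarajan [MN25], the non-destructive argument of [KKR26a], the test-and-retry template of [KKR26b], and Mahadev's qubit extraction [Mah18, Vid20]. We prove the versions we use. Our contributions are the optimal samplers, the statistical analysis of single-copy delegation, and the lower bound.

## 2 Preliminaries

For a distribution $\mathcal D$ on $\{0,1\}^n$ let $|\psi_{\mathcal D}\rangle=\sum_x\sqrt{\mathcal D(x)}|x\rangle$. The Hellinger distance is $d_H(\mathcal P,\mathcal D)=\|\sqrt{\mathcal P}-\sqrt{\mathcal D}\|_2/\sqrt2$, so that $1-d_H^2(\mathcal P,\mathcal D)=\langle\psi_{\mathcal P}|\psi_{\mathcal D}\rangle$.

As in [BGU21], the generative model is a $T$-gate circuit $C$ with $U_C|0^n\rangle=|\psi_{\mathcal D_C}\rangle$. In particular it leaves no phases or garbage. Put $Q=I-|\psi_{\mathcal D_C}\rangle\langle\psi_{\mathcal D_C}|$.

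Fix $0<\eta\le1/16$, $0<\epsilon\le1$ and $0<\delta<1/3$. For a large absolute constant $c_0$, set
$$p=1-(1-\eta^2)^2,\qquad u=\frac\epsilon8,\qquad K_0=\Big\lceil \frac{c_0\ln(1/\delta)}{u^2p}\Big\rceil=\Theta\Big(\frac{\log(1/\delta)}{\epsilon^2\eta^2}\Big).$$
If $d_H(\mathcal D,\mathcal D_C)\le\eta$, then $\langle\psi_{\mathcal D}|Q|\psi_{\mathcal D}\rangle\le p$.

*Polynomial time* means that both honest parties run in time polynomial in $n,T,K,K_0$ and a security parameter $\lambda$. A *QPT* algorithm is a quantum circuit of size $\mathrm{poly}(\lambda)$ with an arbitrary initial state.

For classical verifiers, the protocol's running time is assumed to be $\mathrm{poly}(\lambda)$, and soundness is asserted for QPT provers and all large $\lambda$. The worst initial state can serve as advice, so negligible terms are uniform over initial states.

**Fact 1 (Chernoff).** If $X$ is binomial with mean at most $\mu$ and $0<t\le1$, then $\mathbb P[X\ge(1+t)\mu]\le e^{-t^2\mu/3}$.

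## 3 Overview

**Model.** The verifier $\mathbf V$ and the prover $\mathbf P$ both know $C$. The honest prover accesses $\mathcal D$ only through copies of $|\psi_{\mathcal D}\rangle$. At the end, $\mathbf V$ either rejects or outputs $S=(x_1,\dots,x_K)$.

**Definition 1.** Such a protocol is an *$N$-copy sampler* if the following hold.

- (Completeness) The honest prover uses at most $N$ copies. Whenever $d_H(\mathcal D,\mathcal D_C)\le\eta$, the output is within total variation distance $\delta$ of $\mathcal D^K$.
- (Soundness) Every prover satisfies both conditions below.
  - **(S1)** Let $\mathcal D^A$ be the law of a uniformly chosen entry of $S$, conditioned on acceptance. If $\mathbf V$ accepts with probability at least $\delta$, then $d_H(\mathcal D^A,\mathcal D_C)\le(1+\epsilon)\eta$.
  - **(S2)** Fix any closed convex set $\mathcal K$ of distributions, all at distance more than $(1+\epsilon)\eta$ from $\mathcal D_C$. The probability that $\mathbf V$ accepts and the empirical distribution of $S$ lies in $\mathcal K$ is at most $\delta$.

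Condition (S1) sharpens the guarantee of [BGU21]. Independence cannot be demanded of general provers, who may secretly choose between two admissible distributions. Condition (S2) supplies the concentration that independence would have given.

**Theorem 1 (Informal).** *Assume LWE. For every $C$ and $K\ge K_0$ there is a polynomial-time sampler with a classical verifier that uses at most $K+3K_0$ copies. If $K\ge K_0^3$, or if time $\mathrm{poly}(1/\delta)$ is allowed, exactly $K$ copies suffice. The same holds unconditionally for a verifier with seven qubits. For $\delta\le(\epsilon\eta^2)^4$, every sampler needs $\Omega(K+K_0)$ copies.*

The distance cannot be brought below $\eta$, since completeness admits distributions at that distance.

**Quantum Verifier.** The verifier coherently counts the registers that differ from $|\psi_{\mathcal D_C}\rangle$ and measures only whether this count is small. Honest inputs are barely disturbed, so every register can still be read. A single operator inequality bounds the exponential moments of the outcomes, and this gives both (S1) and (S2).

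**Constant Memory Quantum Verifier.** The prover builds a history state of this measurement. The verifier tests the same state a random number of times, without damaging it, and then reads it.

**Classical Verifier.** The prover commits to the history state with claw-free functions. We use computational indistinguishability only to bound the energy of an extracted state and the probability of finding a claw. The output is tied to that state by a norm estimate, which is why the conclusion is statistical.

**Discussion.** For $K<K_0$, run the sampler for $K_0$ examples and keep a random subset. This preserves completeness and (S1). Our constant-memory verifier sends qubits back to the prover, whereas the one in [BGU21] only receives them.

## 4 Adversarial Robustness Protocols

All three verifiers run the same samplers. They differ in how they obtain the outcome of a measurement on the prover's state. By a *measurement* we mean a POVM $M=(M_o)$ with real matrices, given by a quantum circuit. Write $M(\varphi)=\sum_o\varphi(o)M_o$.

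**Definition 2.** A protocol in which $\mathbf V$ outputs an outcome or $\bot$ *$\gamma$-implements* $M$ if the following hold.

- (Completeness) If the honest prover holds one copy of a state $\xi$, the output is negligibly close to the result of applying $M$ to $\xi$.
- (Soundness) For every prover and every $[0,1]$-valued function $\varphi$ with $\varphi(\bot)=0$, we have $\mathbb E\,\varphi(\text{output})\le\|M(\varphi)\|+\gamma$.

A type of verifier *implements measurements* if it can do this for all $M$ and $\gamma>0$, in time polynomial in the circuit size, $\lambda$ and $1/\gamma$.

The function $\varphi$ need not be efficiently computable. A quantum verifier achieves $\gamma=0$ by receiving the state and measuring it.

### 4.1 Quantum Verifier

Call $h:\{0,1\}^n\to(0,\infty)$ a *witness* if $\mathbb E_{\mathcal D_C}[1/h]\le1$. The first lemma is a form of Alberti's variational formula for fidelity [Alb83].

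**Lemma 1.** *For every nonempty $\mathcal K$ as in (S2), some witness $h$ satisfies $\mathbb E_{\mathcal P}h<1-(1+\epsilon)p$ for all $\mathcal P\in\mathcal K$.*

*Proof.* Fix $\mathcal P\in\mathcal K$ and $\zeta>0$. Let
$$B_\zeta=\sum_x\sqrt{(\mathcal D_C(x)+\zeta)(\mathcal P(x)+\zeta)},\qquad h=B_\zeta\sqrt{\frac{\mathcal D_C+\zeta}{\mathcal P+\zeta}}.$$
Then $h$ is a witness and $\mathbb E_{\mathcal P}h\le B_\zeta^2$. Letting $\zeta\to0$ gives
$$\inf_h\mathbb E_{\mathcal P}h\le(1-d_H^2(\mathcal P,\mathcal D_C))^2.$$
By compactness, the maximum of the right side over $\mathcal K$ is strictly less than
$$(1-(1+\epsilon)^2\eta^2)^2\le1-p-3\epsilon\eta^2\le1-(1+\epsilon)p.$$
The witnesses form a convex set, $\mathcal K$ is compact and convex, and $\mathbb E_{\mathcal P}h$ is bilinear. The minimax theorem therefore gives one $h$ that works for all $\mathcal P$. ∎

**Lemma 2.** *View a witness $h$ as a diagonal matrix. For $0<\nu<1$,*
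$$e^{\nu(I-h)}\preceq(I-\nu Q)^{-1}=I+\tfrac{\nu}{1-\nu}Q.$$

*Proof.* By Cauchy–Schwarz, $|\langle\psi_{\mathcal D_C}|v\rangle|^2\le\mathbb E_{\mathcal D_C}[1/h]\,\langle v|h|v\rangle$ for every $v$. Hence $h\succeq I-Q$, and so $I+\nu(h-I)\succeq I-\nu Q\succ0$. Inversion reverses this inequality. Finally, $e^{-t}\le1/(1+t)$ for $t>-1$. ∎

For a witness $h$ define
$$Y_h=1-\frac1K\sum_ih(x_i),\qquad \Delta_h=\mathbb E\big[\mathbb 1_{\rm acc}\,(Y_h-(1+7u)p)_+\big].$$

**Lemma 3.** *(i) If $\Delta_h\le\delta up$ for all witnesses $h$, then (S1) and (S2) hold.*

*(ii) We have $\Delta_h\le\delta up/2$ whenever, for some $\kappa\ge uK_0/2$,*
$$\mathbb E[\mathbb 1_{\rm acc}\,e^{\kappa Y_h}]\le e^{1+(1+4u)p\kappa}.\tag{1}$$

*Proof.* (i) Given $\mathcal K$, take $h$ from Lemma 1. If the empirical distribution lies in $\mathcal K$, then $Y_h>(1+8u)p$. Markov's inequality gives (S2).

If the acceptance probability is at least $\delta$, every witness satisfies
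$$1-\mathbb E_{\mathcal D^A}h=\mathbb E[Y_h\mid{\rm acc}]\le(1+7u)p+\Delta_h/\delta\le(1+\epsilon)p.$$
Lemma 1 with $\mathcal K=\{\mathcal D^A\}$ then gives (S1).

(ii) Since $y_+\le e^{\kappa y}/\kappa$, we get $\Delta_h\le e^{1-3up\kappa}/\kappa$. Also $up\kappa\ge(c_0/2)\ln(1/\delta)$. For large $c_0$ this gives $1/\kappa\le up$ and $e^{1-3up\kappa}\le\delta/2$. ∎

We now define the *batch measurement* on $k$ registers. Let $W=\sum_{i\le k}Q_i$, and let $\Pi$ project onto the eigenvalues of $W$ that are at most $(1+u)pk$. The outcome $\mathbf x=(x_1,\dots,x_k)$ has operator $\Pi|\mathbf x\rangle\langle\mathbf x|\Pi$, and the outcome `fail` has operator $I-\Pi$. These matrices are real. To measure $\Pi$, apply $U_C^\dagger$ to each register, compare the number of nonzero registers with the threshold, and uncompute.

**Lemma 4.** *If $d_H(\mathcal D,\mathcal D_C)\le\eta$, the batch measurement of $|\psi_{\mathcal D}\rangle^{\otimes k}$ is within total variation distance $\sqrt2\,e^{-u^2pk/6}$ of $\mathcal D^k$. On every input state, for every witness $h$ and $0<\nu\le u$,*
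$$\mathbb E\big[\mathbb 1_{\text{not fail}}\;e^{\nu\sum_i(1-h(x_i))}\big]\le e^{(1+4u)p\nu k}.$$

*Proof.* On $\Psi=|\psi_{\mathcal D}\rangle^{\otimes k}$ the observable $W$ is binomial with mean at most $pk$. Thus $b:=\|(I-\Pi)\Psi\|^2\le e^{-u^2pk/3}$. The unit vectors $\Pi\Psi\otimes|0\rangle+(I-\Pi)\Psi\otimes|1\rangle$ and $\Psi\otimes|0\rangle$ have overlap $1-b$, so their trace distance is at most $\sqrt{2b}$. Measuring both proves the first claim.

For the second claim, tensoring Lemma 2 gives
$$\Pi\,(e^{\nu(I-h)})^{\otimes k}\,\Pi\preceq\Pi\,(1-\nu)^{-W}\,\Pi\preceq(1-\nu)^{-(1+u)pk}I.$$
Now use $-\ln(1-\nu)\le(1+u)\nu$. ∎

**Theorem 2 (Quantum Verifier).** *For every $C$ and $K\ge K_0$ there is a polynomial-time $K$-copy sampler with a quantum verifier. More generally, every type of verifier that implements measurements has the following samplers, with an additional negligible completeness error:*

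- *(a) a $K$-copy sampler whose running time is polynomial also in $1/\delta$;*
- *(b) a polynomial-time $K$-copy sampler, if $K\ge K_0^3$;*
- *(c) a polynomial-time $(K+3K_0)$-copy sampler.*

*Proof.* In every case $\mathbf V$ rejects if some implementation outputs $\bot$.

**(a)** Implement the batch measurement with $k=K$ and $\gamma=\delta up/2$, and reject on `fail`. Completeness follows from Lemma 4.

The ideal measurement satisfies (1) with $\kappa=uK$ on every state. Let $\varphi=(Y_h-(1+7u)p)_+$, with $\varphi=0$ on rejection. This function takes values in $[0,1]$, and Lemma 3(ii) gives $\|M(\varphi)\|\le\delta up/2$. Hence $\Delta_h\le\delta up$ in the real protocol, and Lemma 3(i) applies. A quantum verifier has $\gamma=0$ at no cost, which proves the first statement of the theorem.

**(b)** Split the copies into $K_0$ batches of nearly equal sizes $k_j\in[K_0^2,2K/K_0]$. Implement their batch measurements in sequence with $\gamma=1/(2K_0)$, and reject on any `fail`. The completeness error is at most $\sqrt2K_0e^{-u^2pK_0^2/6}\le\delta$.

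Let $\nu=uK_0/K$. Give a batch the weight $e^{\nu\sum_i(1-h(x_i))}\le2$, or weight $0$ on rejection. Conditioning on the past only changes the prover's initial state. So by Definition 2 and Lemma 4, the conditional expected weight of batch $j$ is at most $e^{(1+4u)p\nu k_j}(1+2\gamma)$. Multiplying over $j$ gives (1) with $\kappa=\nu K=uK_0$.

**(c)** Let $N=K+3K_0$, $q=K_0/(K+K_0)$ and $w=(1+u)pK_0$. With $\gamma=1/(2N)$, repeatedly implement the one-copy measurement
$$M_x=(1-q)|x\rangle\langle x|,\qquad M_{\tt fail}=qQ,\qquad M_{\tt pass}=q(I-Q).$$
Stop when $K$ examples have appeared. Reject if this does not happen within $N$ repetitions, or if `fail` occurs more than $w$ times.

*Completeness.* The examples are i.i.d. from $\mathcal D$ and independent of the sequence of outcome types, so it suffices to bound the rejection probability.

Among $N$ outcomes, the expected number of non-examples is $qN\le2K_0$. It exceeds $3K_0$ with probability at most $e^{-K_0/6}$.

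The second cause of rejection requires more than $w$ failures among the first $K+\lfloor w\rfloor$ outcomes other than `pass`. The expected number of these failures is at most
$$(K+w)\frac{pK_0}{K+pK_0}\le(1+u/2)pK_0.$$
By Fact 1 this event has probability at most $e^{-u^2pK_0/27}$. The two bounds sum to at most $\delta$.

*Soundness.* Define $\nu$ by $\nu/(1-\nu)=uK_0/K$, and let $\kappa=\nu K\ge uK_0/(1+u)$. Give weight $e^{\nu(1-h(x))}$ to an example $x$, weight $1-u$ to `fail`, weight $1$ to `pass`, and weight $0$ to $\bot$. All weights are at most 2. By Lemma 2,
$$(1-q)e^{\nu(I-h)}+q(I-uQ)\preceq I+\Big((1-q)\frac{\nu}{1-\nu}-qu\Big)Q=I.$$
Each conditional expected weight is therefore at most $1+2\gamma$, and the product of the weights has expectation at most $e$.

On acceptance this product is at least $e^{\kappa Y_h}(1-u)^w$. Since $(1-u)^{-w}\le e^{(1+u)^3p\kappa}\le e^{(1+4u)p\kappa}$, we obtain (1). ∎

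**Corollary 1.** *Let $d_H(\mathcal D,\mathcal D_C)\le\eta$. Fix a classifier with risk $R$ under $\mathcal D$, with respect to an arbitrary ground truth. In any sampler, with probability at least $1-\delta$, either $\mathbf V$ rejects or the misclassified fraction of $S$ is at most*
$$\big(\sqrt R+\sqrt2\,(2+\epsilon)\eta\big)^2\le2R+36\eta^2.$$

*Proof.* Let $E$ be the error set, and let $t$ be the least multiple of $1/K$ above the left side. If $\mathcal P(E)\ge t$, then
$$\sqrt2\,d_H(\mathcal P,\mathcal D)\ge\sqrt{\mathcal P(E)}-\sqrt R>\sqrt2\,(2+\epsilon)\eta.$$
Hence $d_H(\mathcal P,\mathcal D_C)>(1+\epsilon)\eta$. Apply (S2) to $\mathcal K=\{\mathcal P:\mathcal P(E)\ge t\}$. ∎

### 4.2 Constant Memory Quantum Verifier

It remains to implement measurements with weaker verifiers. The prover has only one copy of its input, so it must pass every test without losing its state.

#### 4.2.1 Circuit-to-Hamiltonian Reduction

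**Fact 2** [KSV02, Aha03]. A circuit for a POVM with real matrices can be approximated to error $\zeta$ by a circuit of Hadamard, NOT and Toffoli gates with $|0\rangle$ ancillas. The new circuit is computable in time polynomial in the original size and $\log(1/\zeta)$.

We take $\zeta=\gamma2^{-\lambda}$ and from now on let $M$ denote the approximation.

Write $\mathsf H$ for the Hadamard gate. A Toffoli gate is a CCZ gate conjugated by $\mathsf H$. As in [AA15], we remove Hadamard gates using the identity
$$\mathrm{CZ}\cdot(\mathsf H^{\otimes2}\,\mathrm{CZ}\,\mathsf H^{\otimes2})\cdot\mathrm{CZ}=\mathrm{SWAP}\cdot\mathsf H^{\otimes2}.$$
Each $\mathsf H$ is paired with one on a dummy wire, and the swap is absorbed by renaming wires.

After inserting identities, the circuit becomes $G_1,\dots,G_L$ with these properties:

- Each $G_t$ acts on at most three qubits and has eigenvalues in $\{\pm1\}$.
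- $G_t$ is diagonal in the $X$ basis for odd $t$, and in the $Z$ basis for even $t$.
- $L=2L_0-1$ with $L_0$ odd, and $G_t=I$ for $t>L_0$.

We use interleaved clocks, following [MN25]. A clock string $s\in\{0,1\}^L$ is stored as $|\hat s\rangle$, with odd positions in the $Z$ basis and even positions in the $X$ basis. Let $N_t^b$ project onto $s_t=b$, with $N_0^1=N_{L+1}^0=I$, and let $F_t$ flip $s_t$. The Hamiltonian $H_M$ is the sum of the projectors
$$N_1^0\otimes|1\rangle\langle1|_j\ \ (j\text{ an ancilla}),\qquad N_t^0N_{t+2}^1\ \ (1\le t\le L-2),\qquad N_{t-1}^1N_{t+1}^0\,\frac{I-F_tG_t}{2}\ \ (1\le t\le L).$$
Each term acts on at most six qubits and is diagonal in the $X$ basis or in the $Z$ basis. Each term annihilates every *history state*
$$\frac1{\sqrt{L+1}}\sum_{t=0}^L|\widehat{1^t0^{L-t}}\rangle\otimes G_t\cdots G_1|\xi,0\rangle.$$

Let $m$ be the total number of qubits. The *readout* $\mathsf R$ measures clock qubit $L_0$, called the *flag*, in the $Z$ basis. If the flag is 0, it returns `retry`. Otherwise it measures the output wires and returns the outcome.

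On a history state, the readout returns `retry` with probability $1/2$, and otherwise it applies $M$ to $\xi$. After `retry`, one recovers $\xi$ by measuring the clock and undoing the gates. Define
$$\mathrm{val}(\varphi)=\tfrac12\varphi({\tt retry})+\tfrac12\|M(\varphi)\|.$$

**Lemma 5.** *For every $m$-qubit state $\rho$ and every $[0,1]$-valued $\varphi$,*
$$\mathrm{Tr}(\rho\,\mathsf R(\varphi))\le\mathrm{val}(\varphi)+10\sqrt{L^3\,\mathrm{Tr}(H_M\rho)}.$$

*Proof.* Let $\phi=\sum_s|\hat s\rangle\otimes\phi_s$ be a unit vector of energy $\omega$. Call $s$ *legal* if it has the form $1^t0^{L-t}$, and *penalized* if $s_t=0$ and $s_{t+2}=1$ for some $t$. Penalized strings have total squared norm at most $\omega$.

Suppose $s_{t-1}=1$ and $s_{t+1}=0$, where $s_0=1$ and $s_{L+1}=0$, and let $s'$ be $s$ with bit $t$ flipped. The $t$-th propagation term gives
$$\|\phi_{s'}-G_t\phi_s\|\le\sqrt{2\omega}.\tag{2}$$

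In an unpenalized string, the odd and the even subsequences are both nonincreasing. If such a string is illegal, it therefore equals $1^a(01)^b0^c$ with $b\ge1$. Since $L$ is odd, $a\ge1$ or $c\ge1$. In the first case flip bit $a$, and in the second flip bit $a+2b+1$. This flip is allowed in (2) and produces a penalized string. Hence $\|\phi_s\|^2\le6\omega$. There are at most $L^2$ such strings, so all illegal strings together have squared norm at most $7L^2\omega$.

The ancilla terms put $\phi_{0^L}$ within $\sqrt\omega$ of some unnormalized vector $|\xi,0\rangle$. By (2), $\phi_{1^t0^{L-t}}$ is then within $3L\sqrt\omega$ of $G_t\cdots G_1|\xi,0\rangle$. Summing squares, the projector $\Pi_{\rm hist}$ onto history states satisfies $I-\Pi_{\rm hist}\preceq25L^3H_M$.

We also have $\|\Pi_{\rm hist}\mathsf R(\varphi)\Pi_{\rm hist}\|=\mathrm{val}(\varphi)$. The triangle inequality gives
$$\sqrt{\mathrm{Tr}(\rho\,\mathsf R(\varphi))}\le\sqrt{\mathrm{val}(\varphi)}+5\sqrt{L^3\,\mathrm{Tr}(H_M\rho)}.$$
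To finish, note that for $x,y\in[0,1]$ and $z\ge0$,
$$x\le y+z\ \Longrightarrow\ x^2\le y^2+2z.\tag{3}$$
∎

#### 4.2.2 Correctness of the Protocol

A *round* for $M$ is a polynomial-time protocol that $\mathbf V$ runs in either *test mode* or *readout mode*, and that has two properties.

- **(R1)** Up to negligible error, an honest prover holding a history state passes the test and keeps the state. In readout mode $\mathbf V$ obtains the result of $\mathsf R$, and after `retry` the prover holds the post-measurement state.
- **(R2)** Suppose a prover fails test mode with probability at most $\beta$. Then in readout mode, $\mathbb E\varphi\le\mathrm{val}(\varphi)+\mathrm{poly}\cdot\beta^{1/4}+\mathrm{negl}$ for all $[0,1]$-valued $\varphi$ with $\varphi(\bot)=0$. The polynomial depends only on $\lambda$ and the size of $M$.

**Lemma 6.** *A type of verifier that has a round for every $M$ implements measurements.*

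*Proof.* In an *attempt*, $\mathbf V$ secretly draws $\tau$ uniformly from $\{1,\dots,J\}$. It runs $\tau-1$ tests and then one readout, and it outputs $\bot$ if a test fails. After `retry` it begins a new attempt. After $\lambda$ retries it outputs $\bot$.

The honest prover recovers its input after each `retry`. Completeness therefore follows from (R1).

For soundness, fix a prover for one attempt and build a one-round prover from it. The new prover draws $\tau$ and simulates the first $\tau-1$ tests internally. If they all pass, it continues as the original prover. Otherwise it plays honestly on the all-zero input.

In a sequence of $J$ tests, the events "the first failure occurs at test $\tau$" are disjoint. So the new prover fails test mode with probability at most $1/J+\mathrm{negl}$. Its value $\mathbb E\varphi$ in readout mode is at least that of the attempt, because $\varphi\ge0$. By (R2), for a polynomially large $J$ every attempt has $\mathbb E\varphi\le\mathrm{val}(\varphi)+\gamma/4$.

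Let $v_j$ be the largest value of $\mathbb E\varphi$ with $j$ attempts left, over all states of the prover. Then $v_0=0$. Setting $\varphi({\tt retry})=v_{j-1}$ gives
$$v_j\le\tfrac12v_{j-1}+\tfrac12\|M(\varphi)\|+\gamma/4.$$
By induction, $v_j\le\|M(\varphi)\|+\gamma/2$. The remaining $\gamma/2$ covers the approximation in Fact 2. ∎

**Theorem 3 (Constant Memory Quantum Verifier).** *A verifier with seven qubits implements measurements against unbounded provers. It therefore has the samplers (a), (b) and (c) of Theorem 2.*

*Proof.* We construct a round. The prover sends its $m$ qubits one at a time, flag first, and $\mathbf V$ answers each with one qubit.

In test mode, $\mathbf V$ picks a uniformly random term of $H_M$. It keeps the qubits of this term and answers them with maximally mixed qubits. It returns every other qubit under a fresh uniformly random Pauli operator. At the end it measures the term, and the test fails on outcome 1. It then returns the kept qubits and reveals the Pauli operators.

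In readout mode, $\mathbf V$ performs $\mathsf R$ as the qubits pass. It returns each qubit under a random Pauli operator and reveals these operators at the end. Property (R1) holds exactly.

By teleportation, returning a qubit under a random Pauli operator is equivalent to sending half of an EPR pair and Bell-measuring the other half with that qubit. A maximally mixed qubit is also half of an EPR pair. In this equivalent protocol, all of $\mathbf V$'s choices and measurements can be postponed until all $m$ qubits have arrived.

The joint state $\rho$ of these qubits is thus independent of the mode and of the term. The test fails with probability $\mathrm{Tr}(H_M\rho)$ divided by the number of terms. Lemma 5 gives (R2) with no negligible term, and Lemma 6 applies. ∎

### 4.3 Classical Verifier

#### 4.3.1 Cryptographic Assumptions

We assume that LWE, with the parameters of [Mah18], is hard for polynomial-size quantum circuits with quantum advice. We use the extended trapdoor claw-free family of [BCM+18, Mah18], whose security reductions preserve advice.

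**Fact 3.** One can classically and efficiently generate a key $k$ with a trapdoor $t$, of either *claw-free* or *injective* type. A public efficient predicate decides whether $(b,x)$, with $b\in\{0,1\}$, is a *valid opening* of $y$ under $k$. The following hold up to negligible error.

- **(F1)** Under a claw-free key, each $y$ has at most one valid opening $(b,x_b)$ for each $b$, and it is efficiently computable from $t,y,b$. Given $k$, one can efficiently apply $|b\rangle\mapsto\sum_y\sqrt{\mu_k(y)}\,|b,x_b\rangle|y\rangle$, where the distribution $\mu_k$ does not depend on $b$.
- **(F2)** Under an injective key, each $y$ has at most one valid opening, and it is efficiently computable from $t,y$. The two types of key are computationally indistinguishable.
- **(F3)** For claw-free keys there is an efficiently computable bit $\theta(t,y,d)$ that equals $d\cdot(x_0\oplus x_1)$ for $y\sim\mu_k$ and uniform $d$. For every QPT algorithm mapping $k$ to $(y,b,x,d,c)$, the quantity $\big|\mathbb E[\mathbb 1_{(b,x)\text{ valid}}\,(-1)^{c\oplus\theta(t,y,d)}]\big|$ is negligible.

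Property (F3) is the adaptive hardcore bit property. That property excludes a negligible fraction of strings $d$, and for these we let $\theta$ be an independent random bit stored in $t$. By (F2), no QPT algorithm finds valid openings of one $y$ to both bits, except with negligible probability.

To *commit* to a qubit, the prover applies the map in (F1), measures $y$ and sends it. Once it learns $t$, it can erase $x_b$ and recover the qubit.

#### 4.3.2 A Non-Destructive Test

The next protocol is the 3-coloring argument of [KKR26a].

**Lemma 7.** *Let $\mathcal R(t,a)$ be a public polynomial-size predicate, where $t$ is held by $\mathbf V$. There is an efficient classical protocol, during which $t$ is revealed, with the following properties.*

- *(Completeness) An honest prover holding a superposition of strings $a$ with $\mathcal R(t,a)=1$ passes and keeps its state, up to negligible error.*
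- *(Soundness) For every QPT prover there is a QPT extractor that acts on the prover's initial state, is not given $t$, and outputs $a$ with $\mathbb P[\mathcal R(t,a)=0]\le\mathrm{poly}\cdot\mathbb P[\text{the prover fails}]+\mathrm{negl}$.*

*Proof.* The standard reduction to 3-coloring gives a graph $\Gamma_t$ with distinguished vertices $0,1,\dots,|a|$. Each satisfying $a$ has an efficiently computable proper coloring $\chi_a$ with $\chi_a(0)=1$ and $\chi_a(i)=a_i$. Conversely, for any proper coloring $\chi$, the bits $\mathbb 1[\chi(i)=\chi(0)]$ form a satisfying string. The protocol is as follows.

1. $\mathbf V$ sends fresh claw-free keys, two per vertex.
2. $\mathbf P$ prepares a uniform superposition over permutations $\pi$ of the three colors. It coherently computes $\pi\circ\chi_a$ on the distinguished vertices and commits to these colors.
3. $\mathbf V$ reveals $t$. $\mathbf P$ computes the remaining colors and commits to them.
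4. $\mathbf V$ sends a random edge, and $\mathbf P$ opens its endpoints. The prover passes if the openings are valid and show two different colors.
5. $\mathbf V$ reveals the trapdoors of step 1.

For each $a$, each ordered pair of distinct colors appears on the chosen edge for exactly one $\pi$. The opening therefore preserves the relative amplitudes of the strings $a$. Afterwards, all auxiliary registers are efficiently computable from $a$ and the transcript, so the prover can erase them. This proves completeness.

The extractor sends injective keys in step 1, decodes the commitments of step 2, and outputs the corresponding string $a$. A vertex that cannot be opened to a color receives a default color.

With injective keys, the commitments fix a coloring before the edge is chosen. If $\mathcal R(t,a)=0$, this coloring is improper, so the prover fails with probability at least one over the number of edges. The decision in step 4 does not use the trapdoors of step 1. By (F2), the failure probability with injective keys is therefore negligibly close to the real one. ∎

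#### 4.3.3 The Round and Its Completeness

The verifier sends claw-free keys $k_1,\dots,k_m$, and the prover sends commitments $y_1,\dots,y_m$ to its qubits. Only then does $\mathbf V$ announce the mode.

In **test mode**, $\mathbf V$ announces a uniformly random basis and runs Lemma 7 with $t=(t_1,\dots,t_m)$.

- *$Z$ test.* The string is $a=(z_i,x_i)_{i\le m}$. The predicate says that all these openings are valid and that $z$ violates no $Z$-diagonal term of $H_M$.
- *$X$ test.* The string is $a=(e_i,d_i)_{i\le m}$. The predicate says that the bits $v_i=e_i\oplus\theta(t_i,y_i,d_i)$ violate no $X$-diagonal term.

In **readout mode**, the prover opens the flag and, if the flag is 1, the output wires. The verifier outputs $\bot$ if an opening is invalid, and otherwise outputs the result. It then reveals the trapdoors.

The honest prover uses its committed registers directly as $a$ in the $Z$ test. For the $X$ test it first applies $\mathsf H$ to all of their qubits. Then $d$ is uniform, and $v$ is distributed as an $X$-basis measurement of the history state.

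In both tests the predicate holds up to negligible error, so Lemma 7 preserves the state. The prover then undoes any Hadamard gates and erases the preimages using $t$. It erases them in the same way after `retry`. This proves (R1).

#### 4.3.4 The Extracted State

Fix a QPT prover that fails test mode with probability at most $\beta$. Let $\psi$ be its purified state after it has sent $y$. Expectations below are over the keys, the trapdoors and $y$.

Lemma 7 gives extractors $\mathcal E_Z$ and $\mathcal E_X$ for the two tests. Each violates its predicate with probability at most $\beta'=\mathrm{poly}\cdot\beta+\mathrm{negl}$.

We purify these two procedures and the prover's readout procedure, and include separate ancillas for each in $\psi$. They then become projective measurements. Any efficient function of an outcome can be measured, or applied as a phase, by computing and uncomputing.

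Let $\Lambda$ project onto the outcomes of $\mathcal E_Z$ in which all openings are valid. Let $P_z$ project onto those with bit string $z$, whether valid or not. Let $B_v$ project onto the outcomes of $\mathcal E_X$ that decode to $v$. Put
$$Z(r)=\sum_z(-1)^{r\cdot z}P_z,\qquad X(s)=\sum_v(-1)^{s\cdot v}B_v.$$
We write $\sigma_Z(s)$ and $\sigma_X(s)$ for the corresponding Pauli operators on $m$ qubits.

**Lemma 8.** *There is an $m$-qubit state $\rho$ with $\langle z|\rho|z\rangle=\mathbb E\|P_z\psi\|^2$ for all $z$, and $\mathrm{Tr}(H_M\rho)\le\mathrm{poly}\cdot\sqrt{\beta'}+\mathrm{negl}$.*

*Proof.* Define the isometry
$$V\psi=2^{-m/2}\sum_{r,v}\mathsf H^{\otimes m}|v\oplus r\rangle\otimes B_vZ(r)\psi,$$
and let $\rho$ be the averaged state of its first register. Substituting $r\oplus s$ for $r$ shows that $\sigma_Z(s)V=VZ(s)$. This proves the first claim. It also shows that each $Z$-diagonal term has energy at most $\beta'$.

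Now fix $s$. For $r$ uniform on the first $i$ coordinates and zero elsewhere, let
$$A_i=\mathbb E_r\,(-1)^{s\cdot r}Z(r)X(s)Z(r).$$
Then $A_0=X(s)$ and $A_m=V^\dagger\sigma_X(s)V$. Writing $Z_i$ for $Z$ at the $i$-th unit vector, we have
$$A_{i-1}-A_i=\tfrac12\big(A_{i-1}-(-1)^{s_i}Z_iA_{i-1}Z_i\big).$$

We claim that $D_i=\mathbb E\langle\Lambda\psi|A_{i-1}-A_i|\Lambda\psi\rangle$ is negligible. The expectation of $A_{i-1}$ is the mean output of the following experiment: draw $r$, apply $Z(r)$, run $\mathcal E_X$, and output $(-1)^{s\cdot(v\oplus r)}$. In both cases below, a reduction receives $k_i$ and generates all other keys itself.

*Case $s_i=0$.* The experiment does not use $t_i$. Measure $\Lambda$ and output 0 on failure. Otherwise apply $Z_i^c$ for a random bit $c$, run the experiment, and multiply its output by $(-1)^c$. The mean is $D_i$. If $k_i$ is injective, then $Z_i\Lambda=\pm\Lambda$, so the mean is 0. By (F2), $D_i$ is negligible.

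*Case $s_i=1$.* Here $A_{i-1}-A_i$ describes measuring $Z_i$ and then running the experiment. On the range of $\Lambda$ the bit $z_i$ determines $x_i$, so we may record a valid opening of $y_i$ with no further disturbance. The experiment outputs $(-1)^{c\oplus\theta(t_i,y_i,d_i)}$, where
$$c=s\cdot r\oplus e_i\oplus\bigoplus_{j\ne i}s_jv_j$$
is computable without $t_i$. If the measurement of $\Lambda$ fails, the reduction outputs an invalid opening. By (F3), $D_i$ is negligible.

Replacing $\Lambda\psi$ by $\psi$ changes the averaged expectation of an operator of norm at most 1 by at most $2\sqrt{\beta'}$. Summing the $D_i$ therefore gives
$$\big|\mathrm{Tr}(\rho\,\sigma_X(s))-\mathbb E\langle\psi|X(s)|\psi\rangle\big|\le4\sqrt{\beta'}+\mathrm{negl}.$$
An $X$-diagonal term is a combination of at most 64 operators $\sigma_X(s)$ with coefficients in $[-1,1]$. The same combination of the numbers $\mathbb E\langle\psi|X(s)|\psi\rangle$ is the probability that $v$ violates the term, which is at most $\beta'$. Summing over the terms finishes the proof. ∎

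#### 4.3.5 Soundness

The prover may use unrelated strategies in the $Z$ test and in the readout. The next lemma ties the two together statistically.

**Lemma 9.** *In readout mode, every $[0,1]$-valued $\varphi$ with $\varphi(\bot)=0$ satisfies*
$$\mathbb E\varphi\le\mathrm{Tr}(\rho\,\mathsf R(\varphi))+2\sqrt{\beta'}+\mathrm{negl},$$
*where the negligible term does not depend on $\varphi$.*

*Proof.* Number the qubits so that the flag comes first and the output wires follow. A readout result is then a prefix $w$ of $z$: either the string $0$, or $1$ followed by an outcome.

Let $O_w$ project onto the event that the prover validly opens $w$ in readout mode. Let $P_w$ be the sum of the $P_z$ over all $z$ that begin with $w$. Write $w_{\le i}$ for the first $i$ bits of $w$, or for all of $w$ if it is shorter. Define
$$\xi_i=\bigoplus_wO_wP_{w_{\le i}}\Lambda\psi,\qquad\|\xi\|_*^2=\mathbb E\|\xi\|^2.$$

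The $w$-component of $\xi_{i-1}-\xi_i$ vanishes if $|w|<i$. Otherwise it equals $O_wP_{w_1\dots w_{i-1}(1-w_i)}\Lambda\psi$.

Consider the efficient procedure that measures $\Lambda$, measures the first $i$ openings of $\mathcal E_Z$, and then runs the readout. On the range of $\Lambda$, measuring these openings is the same as measuring their bits. With probability at least $\|\xi_{i-1}-\xi_i\|_*^2$, the procedure therefore obtains valid openings of $y_i$ to both bits. This probability is negligible, and hence so is $\|\xi_0-\xi_m\|_*$.

Multiplying the $w$-component by $\sqrt{\varphi(w)}$ is a contraction, however complicated $\varphi$ is. Also $\|\psi-\Lambda\psi\|_*\le\sqrt{\beta'}$, and $\Lambda$ commutes with each $P_w$. The triangle inequality gives
$$\Big(\mathbb E\sum_w\varphi(w)\|O_w\psi\|^2\Big)^{1/2}\le\Big(\mathbb E\sum_w\varphi(w)\|P_w\psi\|^2\Big)^{1/2}+\sqrt{\beta'}+\mathrm{negl}.$$
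The left side is $\sqrt{\mathbb E\varphi}$. By Lemma 8, the first term on the right is $\sqrt{\mathrm{Tr}(\rho\,\mathsf R(\varphi))}$. Now apply (3). ∎

**Theorem 4 (Classical Verifier).** *Assume LWE as in Section 4.3.1. For every $C$ and $K\ge K_0$ there is a polynomial-time protocol, with a classical verifier and classical messages, that has the following properties.*

- *(Completeness) The honest prover uses at most $K+3K_0$ copies of $|\psi_{\mathcal D}\rangle$. If $d_H(\mathcal D,\mathcal D_C)\le\eta$, the output is within total variation distance $\delta+\mathrm{negl}(\lambda)$ of $\mathcal D^K$.*
- *(Soundness) Every QPT prover satisfies (S1) and (S2). In particular, if it is accepted with probability at least $\delta$, then $d_H(\mathcal D^A,\mathcal D_C)\le(1+\epsilon)\eta$.*

*Exactly $K$ copies suffice if $K\ge K_0^3$, or if the running time may also be polynomial in $1/\delta$.*

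*Proof.* The round of Section 4.3.3 satisfies (R1). Lemmas 9, 5 and 8 together give (R2). By Lemma 6, classical verifiers implement measurements, so Theorem 2 applies. ∎

### 4.4 Optimality

Suppose the honest prover used few copies. Its behavior would then be a slowly growing analytic function of $\mathcal D$. Completeness inside the ball of radius $\eta$ would extend slightly beyond the ball and contradict soundness.

**Theorem 5.** *For every $C$ and all $N,K\ge1$, every $N$-copy sampler satisfies the following bounds.*

1. *If $\delta\le(\epsilon\eta^2)^4$, then $N=\Omega(K_0)$.*
2. *If $K\ge\eta^{-2}$, then $N\ge(1-8\sqrt\delta)K$. In particular, $N\ge K$ if also $\delta<1/(64K^2)$.*

*This holds even for quantum verifiers. It also holds if the only soundness requirement is (S1), for provers that run the honest strategy on another distribution and are accepted with probability at least $2/3$.*

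*Proof.* Choose $x_0$ with $\mathcal D_C(x_0)=\sin^2\phi\le1/2$, where $\phi\in[0,\pi/4]$. Write $|\psi_{\mathcal D_C}\rangle=\sin\phi\,|x_0\rangle+\cos\phi\,|r\rangle$, and let
$$|\psi_\theta\rangle=\sin(\phi+\theta)|x_0\rangle+\cos(\phi+\theta)|r\rangle.$$
For $0\le\theta\le\pi/4$ this is the quantum sample of a distribution $\mathcal D_\theta$ at distance $\sqrt2\sin(\theta/2)$ from $\mathcal D_C$. Define $\alpha$ by $\sqrt2\sin(\alpha/2)=\eta$. Then $\sqrt2\,\eta\le\alpha\le1.5\,\eta$.

**Part 1.** Run the honest prover on $|\psi_\theta\rangle^{\otimes N}$. Let $a(\theta)$ be the acceptance probability. Let $b(\theta)$ be the probability that $\mathbf V$ accepts and a random entry of $S$ equals $x_0$.

Both functions have the form $(\psi_\theta^{\otimes N})^{\mathsf T}A\,\psi_\theta^{\otimes N}$ with $0\preceq A\preceq I$. They therefore extend to entire functions of $\theta$, bounded in modulus by
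$$\|\psi_\theta\|^{2N}=\cosh^N(2\,\mathrm{Im}\,\theta)\le e^{2N(\mathrm{Im}\,\theta)^2}.$$

Let $f$ be either $a(\theta)-1$ or $b(\theta)-\sin^2(\phi+\theta)$, and substitute
$$\theta(z)=\alpha-\frac{\epsilon\alpha}2+\frac{\epsilon\alpha}4\Big(z+\frac1z\Big).$$
On $|z|=1$ we have $\theta(z)\in[0,\alpha]$, so completeness gives $|f|\le\delta$. On $|z|=196$ we have $|\mathrm{Im}\,\theta|\le49\epsilon\alpha$, so $|f|\le2e^{4802N\epsilon^2\alpha^2}$. At $\theta_1=\theta(14)$, Hadamard's three-circles theorem gives
$$|f(\theta_1)|\le\zeta:=\sqrt{2\delta}\;e^{2401N\epsilon^2\alpha^2}.$$
Note that $(1+3\epsilon)\alpha\le\theta_1\le\pi/8$.

We claim that $\zeta\ge2\epsilon\eta^2$. This is clear if $\zeta>1/3$. Otherwise the prover that uses $\mathcal D_{\theta_1}$ is accepted with probability at least $2/3$, and
$$\mathcal D^A(x_0)\ge b(\theta_1)\ge\sin^2(\phi+\theta_1)-\zeta.$$
Let $\theta_2=(1+2\epsilon)\alpha$, so that $\sqrt2\sin(\theta_2/2)\ge(1+\epsilon)\eta$. By (S1) and data processing, $\mathcal D^A(x_0)\le\sin^2(\phi+\theta_2)$. Hence
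$$\zeta\ge\sin(\theta_1-\theta_2)\sin(2\phi+\theta_1+\theta_2)\ge\sin(\epsilon\alpha)\sin(2\alpha)\ge2\epsilon\eta^2,$$
which proves the claim. Since $\epsilon\eta^2\ge\delta^{1/4}$, it follows that $2401N\epsilon^2\alpha^2\ge\frac14\ln(1/\delta)$.

**Part 2.** This is the usual no-cloning argument. Since $\cos^K\alpha=(1-\eta^2)^K\le1/e$, some $\theta\le\alpha$ has $\cos^K\theta=1/e$.

The honest inputs for $\mathcal D_0$ and $\mathcal D_\theta$ have overlap $e^{-N/K}$. By monotonicity of fidelity, the square-root vectors of the two output distributions have at least this inner product. By completeness, each of these vectors is within $\sqrt{2\delta}$ of its ideal counterpart. So $e^{-N/K}\le e^{-1}+2\sqrt{2\delta}$, and therefore $1-N/K\le8\sqrt\delta$. ∎

Since $K_0\ge\eta^{-2}$, the two parts together give $N=\Omega(K+K_0)$ whenever $\delta\le(\epsilon\eta^2)^4$.

## 5 Future Work

A classical verifier can certify the same distance as a fully quantum one, from the same number of quantum samples. Three questions remain.

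First, for $K_0\le K<K_0^3$, our classical verifier needs either $3K_0$ extra copies or time polynomial in $1/\delta$. A statistical analysis of the negligible-error protocols of [KKR26b, CCL+26] might remove this trade-off. Second, our protocols take polynomially many rounds, and we do not know whether a constant number suffices at the same sample cost. Third, like [BGU21], we need a generative model that prepares $|\psi_{\mathcal D_C}\rangle$ coherently. It would be useful to know what can be certified from a model that only samples from $\mathcal D_C$.
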